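# SELECTIVE FEATURE LEARNING IN GRAPH CONTRASTIVE LEARNING: EXACT RECOVERY AT THE NEAR-OPTIMAL NOISE LEVEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph contrastive learning (GCL) trains an encoder to match two aggregated views of a node. A recent sparse coding analysis concludes that GCL favors the $d$ features with stronger neighborhood correlation. Its guarantee is approximate, holds in a bounded training window, and needs noise variance $O(\sqrt{\log d}/d)$, the level already allowed without a graph. For the same encoder and loss, with a new bias schedule, we prove that selective learning persists up to noise variance $(K+1)/\mathrm{polylog}(d)$ once the neighborhood size $K$ exceeds a constant. Up to polylogarithmic factors, this is the largest noise at which any encoder of the aggregated input can decode the features. The selection is exact and permanent: every neuron converges to one task-relevant atom, up to sampling error, and stays there. Width $(1+o(1))d\log d$ recovers all relevant atoms, even among polynomially many irrelevant ones. We also identify the cross-view covariance that decides which group is selected.

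## 1 INTRODUCTION

In graph contrastive learning, an encoder sees each node through averages over two neighborhoods and is trained to make the two representations agree. Averaging preserves features that neighbors share. It also divides the variance of independent noise by $K+1$, where $K$ is the neighborhood size.

Wen & Li (2021) analyzed contrastive feature learning under a sparse coding model without a graph. Anonymous (2027), which we call the *source paper*, extends that analysis to GCL. It splits the dictionary into $d$ relevant atoms $M^1$ and $d'=\Theta(d)$ irrelevant atoms $M^2$. Its Theorem 3.1 states that a network of width $d^{1.01}$ approximately learns $M^1$ and suppresses $M^2$ during a bounded window of iterations.

That theorem uses the first effect of averaging but gains nothing in noise tolerance from the second. It requires $\sigma^2=O(\sqrt{\log d}/d)$ for every $K$. We therefore ask:

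*How much noise can neighborhood aggregation absorb, and does GCL still select the relevant features exactly at that level?*

### 1.1 Major Contributions

The following summary assumes $O(\log\log d)$ expected active relevant features per node, as in the source paper, and a constant correlation gap between the groups.

**Near-optimal noise tolerance.** If $K$ exceeds a constant, GCL selects and decodes $M^1$ for $\sigma^2$ up to $(K+1)/\mathrm{polylog}(d)$. This improves the source bound by a factor $\widetilde\Omega(Kd)$. Decoding from the aggregated input is impossible for $\sigma^2\ge 2(K+1)/\log d$. Without the graph it is already impossible for $\sigma^2\ge 2/\log d$.

**Exact and permanent selection.** Every neuron aligns with a single atom of $M^1$. Its remaining component decays geometrically to the sampling error, and no stopping time is needed.

**Costs governed by the relevant dictionary.** The width and iteration bounds do not grow with $d'$, which may be any polynomial in $d$. At the noise level of the source paper, polylogarithmically many iterations suffice.

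| | Source paper, Theorem 3.1 | This paper |
|---|---|---|
| Noise variance | $O(\sqrt{\log d}/d)$ | up to $(K+1)/\mathrm{polylog}(d)$ |
| Irrelevant atoms | $\Theta(d)$ | $\mathrm{poly}(d)$ |
| Width | $d^{1.01}$ | $(1+o(1))d\log d$ |
| Atoms per neuron | $O(1)$ | one |
| Relative norm of the remainder | $o(1/\sqrt{K+1})$ | any inverse polynomial; tends to $0$ with exact gradients |
| Duration | bounded window | all later iterations |
| Objective guarantee | time average | each late iterate |

### 1.2 Other related work

**Training dynamics of contrastive learning.** Our three-stage organization and norm-proportional biases follow Allen-Zhu & Li (2022), Wen & Li (2021) and the source paper. Sun et al. (2025) study misaligned pairs. Liao et al. (2026) study imbalanced features, again with variance $\Theta(\sqrt{\log d}/d)$ and a bounded window. Our first stage uses the known connection between linear contrastive learning and spectral methods (Tian, 2022; Ji et al., 2023). Xue et al. (2023) analyze feature suppression. Baranwal et al. (2021) quantify denoising by graph convolution in Gaussian mixture classification.

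**Dictionary learning from random initialization.** Bai et al. (2019) and Gilboa et al. (2019) follow the ratio of the largest coordinate to the others. Christie et al. (2026) use a coordinate-swapping argument to show that thresholded averaging amplifies the leading atom of noiseless binary data. They then recover the dictionary by coupon collecting. We use all three ideas. Chen et al. (2025) prove recovery for sparse autoencoders with adaptive biases. Our high-noise dynamics initially resembles tensor power iteration (Anandkumar et al., 2014).

## 2 Problem Formulation: Graph Contrastive Learning

**Graph views.** A center node has two disjoint neighborhoods of size $K\ge1$. Let $x\in\mathbb R^{d_1}$ average the features of the center and the first neighborhood. Let $x'=x^0$ be the corresponding average for the second. The negatives $x^1,\dots,x^N$ are independent copies of $x'$, each with its own center. These $N+2$ inputs form a *tuple*.

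**GNN encoder.** Put
$$\phi_b(u)=\mathrm{ReLU}(u-b)-\mathrm{ReLU}(-u-b),\qquad \chi_b(u)=\mathbf 1\{|u|>b\}.$$
The encoder is $f=(h_1,\dots,h_m)$, where $h_i(x)=\phi_{b_i}(\langle w_i,x\rangle)$.

**Objective.** Let $S_s=\langle f(x),\mathrm{StopGrad}(f(x^s))\rangle$ and $\ell_s=e^{S_s/\tau}/\sum_{r=0}^Ne^{S_r/\tau}$. Then
$$\mathrm{Obj}(f)=-\tau\,\mathbb E\log\ell_0+\frac\lambda2\sum_i\|w_i\|^2 .$$

**Training.** Initialize independently with $w_i^{(0)}\sim\mathcal N(0,\sigma_0^2I)$. At step $t$, set $b_i=\beta\|w_i\|$ for a scheduled value $\beta$, draw $B_t$ fresh independent tuples, and update
$$w_i\leftarrow(1-\eta\lambda)w_i+\eta\,\widehat{\mathbb E}\Big[\chi_{b_i}(\langle w_i,x\rangle)\Big(h_i(x')-\sum_{s=0}^N\ell_sh_i(x^s)\Big)x\Big].\tag{1}$$
Here $\widehat{\mathbb E}$ is the batch average. This is SGD with the gradient in equation (19) of the source paper.

## 3 Theoretical Training Dynamics and Noise Tolerance

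### 3.1 Main Theoretical Insights

**(I1) Covariance selects the group.** With zero bias, training is a power method for the covariance between the views.

**(I2) Thresholding selects the atom.** Within the selected group, the largest coordinate of a neuron has the largest growth rate. This remains true when that coordinate is far below the noise.

**(I3) Aggregation sets the noise scale.** The effective variance is $\sigma^2/(K+1)$. Once it is polylogarithmically small, weight decay dominates the interactions between specialized neurons.

### 3.2 Data Model

**Sparse coding.** Let $M=[M^1\mid M^2]$ have $d+d'$ orthonormal columns. Node $l$ has feature $Mz_l+\xi_l$. Each entry of $z_l$ lies in $\{-1,0,1\}$ and is nonzero with probability at most $p$. The noises $\xi_l\sim\mathcal N(0,\sigma^2I)$ are independent of each other and of the codes. Write $z$ for the center's code, and $a,a',a^s$ for the averaged codes in $x,x',x^s$.

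**Constants.** Fix $C_0\ge2$ and $\kappa_0\in(0,1]$, and set $\theta=\kappa_0/3$ and $L=6/\theta$. We choose a small $\delta$, then a small $c_0$, then a large $C_1$, depending only on $C_0$ and $\kappa_0$. Throughout, $d$ is sufficiently large.

**Neighborhood correlation.** Define $\kappa_j=\mathbb E[a_ja'_j]/p$.

**Assumption 3.1.**

1. The triples $(z_j,a_j,a'_j)$ are independent over $j$ and identically distributed for $j\le d$. Each pair $(a_j,a'_j)$ has the same law as $(-a_j,-a'_j)$.
2. For $j\le d$, the variables $a_j,a'_j$ are independent given $z_j=0$, and $\Pr(a_ja'_j<0)\le d^{-7/4}$.
3. We have $\kappa_1\ge\kappa_0$ and $\gamma:=\kappa_1-\max\{0,\max_{j>d}\kappa_j\}>0$.

The source paper's formal assumption bounds support overlaps only from below and ignores signs, so it does not determine which group is more correlated. Its gradient computation (Lemma E.1 there) uses independent coordinates and a common set of shared features. Section 4 shows that this sharing model is covered by Assumption 3.1.

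**Noise.** Put
$$\nu^2=\frac{\sigma^2}{K+1},\qquad v=p+\nu^2,\qquad \bar\nu=\frac v\nu .$$

**Assumption 3.2.** We have $d_1\le d^{C_0}$, $1\le N\le d^{C_0}$, $m\le d^2$ and $p\ge1/d$. A number $\Lambda\ge C_1e^{3pd}\log d$ satisfies $\bar\nu\le\Lambda^{-25}$. At least one of the following holds:
$$\text{(N1)}\quad \bar\nu\le c_0\sqrt{\frac{\log d}{d}},\qquad\qquad \text{(N2)}\quad \frac1{K+1}+\frac{\sqrt p}{\nu}\le c_0\gamma .$$

Suppose $pd=O(\log\log d)$, so that $\Lambda$ can be polylogarithmic.

- Condition (N1) includes $\sigma^2=\Theta(\sqrt{\log d}/d)$ with $1\le K=O(\log d)$, the regime of the source paper's proofs. It allows any gap $\gamma>0$.
- For constant $\gamma$ and $K$ above a constant, (N2) includes all $C(K+1)p\le\sigma^2\le(K+1)\Lambda^{-50}/4$.

If the data have less noise than required, the learner can add Gaussian noise to the node features. This gives the same model with a larger $\sigma$.

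### 3.3 Formal Theoretical Results

Take $\lambda=p/\Lambda$, any $0<\eta\le1/(v\Lambda^6)$, and
$$T_1=\Big\lceil \frac{C_1(1+d\nu^2)\log d}{\gamma\eta p}\Big\rceil,\qquad \beta_0=\bar\nu/\delta .$$
The bias schedule has three stages.

1. Use $\beta=0$ for $T_1$ steps.
2. Use $\beta=\beta_0,2\beta_0,4\beta_0,\dots$ for one epoch of $T_1$ steps each, as long as $\beta\le1/(8L)$. This stage ends at a time $T_2\le T_1\log d$.
3. Use $\beta=\Lambda^{-12}$ from then on.

Set $\sigma_0=\sqrt\tau\,e^{-10\eta vT_2}$ and $T_3=\lceil\Lambda^9(1+d\nu^2)T_2\rceil$. The *label* of neuron $i$ is
$$j(i)=\arg\max_{j\le d}|\langle w_i^{(0)},M^1_j\rangle| .$$

**Theorem 3.1 (Exact selective feature learning).** *Let Assumptions 3.1 and 3.2 hold. Let $\tau>0$, $\varepsilon\in(0,1]$ and $B_t\ge d_1^{44}(\gamma\varepsilon)^{-2}\log(t+2)$. With exact expectations in (1), one may take $\varepsilon=0$. With probability at least $1-1/d$, the following hold.*

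*(a) For every $i$ and every $t\ge T_2$,*
$$w_i^{(t)}=A_i^{(t)}\big(M^1_{j(i)}+y_i^{(t)}\big),\qquad \|y_i^{(t)}\|\le d_1^{-10}\big(e^{-\eta\lambda(t-T_2)/2}+\varepsilon\big),$$
*where $A_i^{(t)}\ne0$ and $y_i^{(t)}\perp M^1_{j(i)}$.*

*(b) For every $t\ge T_3$ and every $j$ that occurs as a label,*
$$\tau/2\le\sum_{i:\,j(i)=j}(A_i^{(t)})^2\le\tau\Lambda^4 .$$

*(c) If every $j\le d$ occurs as a label, then for every $t\ge T_3$,*
$$\tfrac14\tau e^{-3pd}\le\mathrm{Obj}(f^t)\le C\tau e^{-\kappa_0pd/6}\log d .$$

The labels are independent and uniform, so all of them occur with probability at least $1-de^{-m/d}$. For fixed $s$ and $m=\lfloor d(\log d+s)\rfloor$, this probability tends to $\exp(-e^{-s})$ (Erdős & Rényi, 1961). Thus $d\log d$ is the sharp width threshold for this algorithm.

**Remark 1 (Comparison with the source theorem).** If $\tau=\mathrm{polylog}(d)$ and $pd$ is a sufficiently large multiple of $\log\log d$, part (c) gives $\mathrm{Obj}=o(1)$ at every late iterate. In the source regime with constant $\gamma$, we have $T_3=\widetilde O(d/\eta)$. This is polylogarithmic at the largest allowed step size. In terms of its own step size, the source theorem averages over $\Omega(d^{1.21}/(\eta\alpha_1\rho_1^2))$ steps. At our highest noise level, $\widetilde O(d^3)$ steps suffice.

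**Remark 2 (Scope).** The bias schedule differs from that of the source paper, and the initialization is smaller. For constant $\gamma$, $\log(\sqrt\tau/\sigma_0)$ is polylogarithmic in the source regime and polynomial at the highest noise. Part (b) controls the total weight on each atom, not each neuron's norm. Every neuron carries an atom, so the average number of neurons per atom is $m/d$, whereas the source theorem states $o(m/d)$. We have not optimized exponents.

The next result shows that the learned representation decodes the relevant code, and that the noise range is nearly the largest in which this is possible.

**Theorem 3.2 (Decoding and its noise limit).**

*(a) In the situation of Theorem 3.1(c), for each $j\le d$ and $t\ge T_3$ there is $U_j\in\mathbb R^m$ with $\|U_j\|^2\le2/\tau$ and*
$$\mathbb E\big(\langle U_j,f^t(x)\rangle-a_j\big)^2\le\Lambda^{-11}\,\mathbb Ea_j^2 .$$

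*(b) Let Assumption 3.1 hold, with $(K+1)p\le1/2$ and $j\le d$. Suppose that either*

- *$\widehat a$ is a function of $x$, and $\sigma^2\ge2(K+1)/\log d$; or*
- *$\widehat a$ is a function of the center's own feature, and $\sigma^2\ge2/\log d$.*

*Then $\mathbb E(\widehat a-a_j)^2\ge(1-2\kappa_0^{-2}p\sqrt d)\,\mathbb Ea_j^2$.*

For $p=\widetilde O(1/d)$, the estimators in (b) explain a vanishing fraction of the variance, even if they know $M$. Hence, for $K$ above a polylogarithmic size, GCL decodes at noise levels where every encoder that ignores the graph fails.

## 4 Consequences for Neighborhood Sharing

Consider the following model, independently for each coordinate $j$. Let $(\alpha,\rho)$ be the parameters of its group. The center has $z_j=\pm1$ with probability $p/2$ each. Each view has $\rho K$ designated neighbors, which may copy a nonzero $z_j$ in one of two ways.

- **Common sharing.** One coin of bias $\alpha$ decides whether all designated neighbors copy $z_j$. This is the sharing pattern behind equation (69) of the source paper.
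- **Independent sharing.** Each designated neighbor tosses its own coin of bias $\alpha$.

All uncopied entries are independent and symmetric. Their activation probabilities, each at most $p$, are chosen so that every node has marginal activation probability $p$.

Part 1 of Assumption 3.1 and the conditional independence in part 2 hold by construction. Opposite signs in the two views require two nonzero independent draws. This has probability at most $((2K+1)p)^2$, which is at most $d^{-7/4}$ for $K\le d^{1/10}$ and $pd\le\log d$. Since the uncopied entries are centered,
$$\kappa^{\rm common}=\frac{1+2\alpha\rho K+\alpha\rho^2K^2}{(K+1)^2},\qquad \kappa^{\rm independent}=\frac{(1+\alpha\rho K)^2}{(K+1)^2}.$$

Under common sharing, the source condition $\alpha_1\rho_1^2>\alpha_2\rho_2^2$ with fixed parameters therefore gives a constant gap for large $K$. The exact criterion is $\alpha\rho(\rho K+2)$. Under independent sharing it is $\alpha\rho$.

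The two criteria can disagree. Take $d'=d$, even $K\ge10$, $(\alpha_1,\rho_1)=(0.3,1)$ and $(\alpha_2,\rho_2)=(1,0.5)$, with Assumption 3.2 holding through (N1). With common sharing, every neuron learns an atom of $M^1$. With independent sharing, Theorem 3.1 applies with the groups exchanged, and every neuron learns an atom of $M^2$.

## 5 Conclusion

Neighborhood aggregation lets contrastive training select and decode sparse features at nearly the largest possible noise level. The selection is exact, lasts throughout training, and is governed by the cross-view covariance. It remains open to close the polylogarithmic gap and to treat relevant atoms with unequal correlations.

## OVERVIEW OF THE APPENDIX

Section A fixes conventions and Section B outlines the proof. Sections C and D control sampling and initialization. Section E compares the growth rates of coordinates. Sections F, G and H treat the three stages and prove Theorem 3.1. Section I proves Theorem 3.2.

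## A PRELIMINARIES AND NOTATIONS

Replacing $w_i$ by $w_i/\sqrt\tau$ turns (1) into the same iteration with $\tau=1$ and divides the objective by $\tau$. We therefore take $\tau=1$.

We work in an orthonormal basis extending $M$, with all codes and $\kappa_j$ equal to zero for $j>d+d'$. Then $x=a+\xi$ and $x'=a'+\xi'$. The pairs $(\xi_j,\xi'_j)$ are independent Gaussian pairs with variances $\nu^2$ and correlation $\varrho=1/(K+1)\le1/2$. Negating any one coordinate in all inputs preserves the law of a tuple. We call this *sign symmetry*.

Every input satisfies
$$|a_j|\le1,\qquad \mathbb E|a_j|\le p,\qquad \mathbb E\langle w,x\rangle^2\le v\|w\|^2 .$$
For $j\le d$, let $\mathcal S_j=\{a_ja'_j>0,\ |a_j|,|a'_j|\ge\theta\}$. Outside this event, $a_ja'_j\le\theta(|a_j|+|a'_j|)$. Hence $3\theta p\le\Pr(\mathcal S_j)+2\theta p$, so
$$\Pr(\mathcal S_j)\ge\theta p.\tag{2}$$

The assumptions and parameter choices give
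$$d^{-1/2}\le\sqrt v\le\bar\nu,\qquad \nu\ge(d\log d)^{-1/2},\qquad \Lambda\le d^{1/50},\qquad pd\le\log d,$$
$$\gamma\le1,\qquad \eta vT_2\ge C_1\gamma^{-1}\log d,\qquad \gamma\eta T_2\le d^3 .$$

Let $X$ be one plus the largest norm of an input in a tuple. Gaussian concentration gives $(\mathbb EX^n)^{1/n}\le C\sqrt{nd_1}$ for $n\ge1$. A quantity is *negligible* if it is smaller than every fixed power of $1/d$. By Cauchy–Schwarz, $\mathrm{poly}(d)X^{O(1)}$ has negligible integral over an event of negligible probability.

Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. The constants $c,C$ may change between lines and do not depend on $c_0$ or $C_1$. A superscript $+$ denotes the value after one step.

## B Proof Sketch

**Stage 1.** The weights are small, so the softmax is almost uniform and the neurons evolve almost independently. Linear training projects each neuron onto the span of $M^1$.

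**Stage 2.** We show that the largest coordinate outgrows every competitor by an amount proportional to their relative gap. The errors in this comparison are also proportional to the gap, so near-ties are resolved. Above the threshold, the advantage comes from the bias. Below the noise level, it comes from convexity of the Gaussian-smoothed activation on the positive axis.

**Stage 3.** The weights grow and the softmax couples the neurons. The total weights on the atoms follow multiplicative descent on a convex function. Sign symmetry removes the leading off-atom gradient, and weight decay dominates what remains.

## C Generalization Bounds

**Lemma C.1.** *Let $\varepsilon_0=\gamma\varepsilon d_1^{-20}$. With probability at least $1-1/(2d)$, for all $i,t$, the batch average in (1) is within $\varepsilon_0\|w_i\|$ of its expectation.*

*Proof.* Condition on the past. The vector being averaged has norm at most $2\|w_i\|X^2$. After division by $\|w_i\|$, its coordinates have subexponential norm at most $Cd_1$. By Bernstein's inequality, one coordinate deviates by more than $\varepsilon_0/\sqrt{d_1}$ with probability at most
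$$2\exp(-cB_t\varepsilon_0^2/d_1^3)\le2(t+2)^{-cd_1}.$$
Sum over coordinates, neurons and times. ∎

## D Neurons at Initialization

**Lemma D.1.** *With probability at least $1-1/(2d)$, every neuron has $\sigma_0\le\|w_i^{(0)}\|\le2\sigma_0\sqrt{d_1}$, and the vector $Z$ of the first $d$ coordinates of $w_i^{(0)}/\sigma_0$ satisfies:*

- *$\|Z\|\le\sqrt{2d}$ and $\|Z\|_\infty\ge\sqrt{\log d}$;*
- *its second largest absolute coordinate is at most $(1-2d^{-6})\|Z\|_\infty$.*

*Proof.* The norm bounds fail with negligible probability by Gaussian tail estimates. A ratio of independent standard Gaussians has bounded density. A union bound over pairs and neurons bounds the remaining failure probability by $Cmd^2d^{-6}\le Cd^{-2}$. ∎

From now on we work on the events of Lemmas C.1 and D.1. Put $q=N/(N+1)\ge1/2$. For a unit vector $w$, define
$$G_\beta(w)=\mathbb E\big[\chi_\beta(\langle w,x\rangle)\,\phi_\beta(\langle w,x'\rangle)\,x\big].$$

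**Lemma D.2.** *Up to time $T_2$, every neuron has norm in $[\sigma_0^2,\sigma_0^{1/2}]$. Each step before $T_2$ has the form*
$$w^+=(1-\eta\lambda)w+\eta\|w\|\big(qG_\beta(w/\|w\|)+\mathrm{err}\big),\qquad\|\mathrm{err}\|\le2\gamma d_1^{-20}.\tag{3}$$

*Proof.* With uniform $\ell$, the expectation in (1) is $q\|w\|G_\beta(w/\|w\|)$, because the negatives are independent and have centered outputs.

Assume the norm bounds at the current step. Then $|S_s|\le d^2\sigma_0X^2$. Replacing $\ell$ by the uniform vector therefore costs at most $Cd^2d_1^2\sigma_0\|w\|$. This is at most $\gamma d_1^{-20}\|w\|$, since $\sigma_0\le d^{-10C_1/\gamma}$. Lemma C.1 now gives (3).

Cauchy–Schwarz gives $\|G_\beta\|\le v$. So one step changes $\log\|w\|$ by at most $4\eta v$. The total change is at most $0.4\log(1/\sigma_0)$, which closes the induction. ∎

## E GRADIENT COMPUTATIONS

Fix $\beta\in[\beta_0,1]$ and a unit vector $w$, and omit the subscript $\beta$. We have
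$$\sqrt v\le v/\nu\le\delta\beta .$$
By sign symmetry we may assume that all $w_k\ge0$.

For a coordinate $j$, let $R=\langle w,x\rangle-w_ja_j$ and $R'=\langle w,x'\rangle-w_ja'_j$. This pair is independent of $(a_j,a'_j)$, and both second moments are at most $v$. Keeping its law fixed, define
$$J_j(y)=\mathbb E\big[a_j\,\chi(ya_j+R)\,\phi(ya'_j+R')\big],\qquad \Gamma_j(y)=\frac{J_j(y)}y,\qquad g_j=\Gamma_j(w_j).$$
The function $J_j$ is smooth because of the noise, and odd by symmetry. We set $\Gamma_j(0)=J_j'(0)$.

The component of $\xi$ orthogonal to $w$ is centered and independent of both preactivations. Consequently
$$G_\beta(w)_j=(g_*+g_j)w_j,\qquad |g_*|\le v,\tag{4}$$
where $g_*$ does not depend on $j$.

**Lemma E.1.** *The following hold with an absolute constant $C$.*

*(a) For every $j$, $|\Gamma_j(y)|\le C\delta p$ on $[0,\beta/2]$, and $|\Gamma_j(y)|\le2p$ for all $y$.*

*(b) For $j\le d$ and $y>0$,*
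$$y^2\Gamma_j'(y)\ge p\beta\big(\theta^2\mathbf 1\{y\ge L\beta/2\}-C\delta\big).$$

*Proof.* Omit $j$, and write $u=ya+R$ and $u'=ya'+R'$. Decompose $(R,R')=(U+\zeta,U'+\zeta')$ into code and Gaussian parts. Given $U,U',\zeta'$, the variable $R$ is Gaussian with mean $\mu=U+\varrho\zeta'$ and variance in $[3\nu^2/4,\nu^2]$. Its density $n$ satisfies $n(r)\le1/\nu$ and $(r-\mu)^2n(r)\le\nu$.

For a function $H(R,R')$, put $\mathbb E_r[H]=\mathbb E[H(r,R')n(r)]$. Since $\mathbb E\mu^2\le v$, for every $r$,
$$\mathbb E_r[1]\le1/\nu,\qquad \mathbb E_r[R^2+R'^2]\le5v/\nu\le5\delta\beta.\tag{5}$$
Differentiation gives
$$J'(y)=\mathbb E[aa'\chi(u)\chi(u')]+I(y),$$
$$I(y)=\mathbb E\Big[a^2\big(\mathbb E_{\beta-ya}[\phi(u')]-\mathbb E_{-\beta-ya}[\phi(u')]\big)\Big].$$

(a) If $0\le y\le\beta/2$, then $\chi(u')\le\mathbf 1\{|R'|>\beta/2\}$ and $|\phi(u')|\le R'^2/(2\beta)$. Chebyshev's inequality and (5) give $|J'|\le C\delta p$, and $J(0)=0$. If $y\ge\beta/2$, then $|J(y)|\le p(y+\sqrt v)\le2py$.

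(b) Since $\phi(u')=\chi(u')(u'-\beta\,\mathrm{sgn}\,u')$,
$$y^2\Gamma'(y)=\beta\,\mathbb E[a\chi(u)\chi(u')\,\mathrm{sgn}\,u']-\mathbb E[a\chi(u)\chi(u')R']+yI(y).\tag{6}$$
The middle term has absolute value at most $p\sqrt v\le\delta p\beta$.

The first integrand is negative only if $aa'<0$ or $|R'|>\beta$. Its negative part thus has mean at most $d^{-7/4}+\delta^2p$. If $y\ge L\beta/2=3\beta/\theta$, the integrand is at least $\theta$ on $\mathcal S_j\cap\{|R|,|R'|\le\beta\}$. By (2), this event has probability at least $\theta p(1-2\delta^2)$.

It remains to bound $yI(y)$ from below. By symmetry consider $a>0$. There are two sources of negative contributions.

- If $u=\beta$ and $u'<-\beta$, then $ya\le\beta+|R|$ and $|\phi(u')|\le y(a')_-+(|R'|-\beta)_+$.
- If $u=-\beta$ and $u'>\beta$, then $ya\le|R|$ and $|\phi(u')|\le y|a'|+|R'|$.

In both cases,
$$ya^2|\phi(u')|\le2\beta^2\mathbf 1\{aa'<0\}+2(|a|+|a'|)(R^2+R'^2).$$
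By (5), $yI(y)\ge-4\beta^2d^{-7/4}/\nu-40\delta p\beta$. As $\nu\ge(d\log d)^{-1/2}$, this is at least $-C\delta p\beta$. Substituting into (6) proves (b). ∎

We fix $\delta$ sufficiently small in terms of $\theta$. The next lemma handles coordinates that lie below the noise.

**Lemma E.2.** *Suppose (N2) holds and $\beta=\beta_0$. There is a number $b_*\ge c$, the same for all coordinates, such that for $0\le y\le L\beta$,*
$$|\Gamma_j(y)-b_*p\kappa_j|\le Cp\,(c_0\gamma+y^2/\nu^2)\quad\text{for all }j,$$
$$\Gamma_j'(y)\ge cpy/\nu^2\quad\text{for }j\le d .$$

*Proof.* Measure $y,\beta,R,R'$ in units of $\nu$, which leaves the values of $\Gamma_j$ unchanged. Then $\beta\in[1/\delta,2/\delta]$. By (N2), $\varrho$ and the $L^2$ norms of $U,U'$ are at most $c_0\gamma$.

Let $k_\varrho(s,s')=\mathbb E[\chi(s+\zeta)\phi(s'+\zeta')]$. Differentiating the Gaussian density shows that each derivative of order at most four in $(s,s',\varrho)$ is bounded by $C(1+|s'|)$, uniformly for $\varrho\in[0,1/2]$. Now
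$$J_j(y)=\mathbb E[a_jk_\varrho(ya_j+U,\ ya'_j+U')].$$
Compare it with $J^0(y)=\mathbb E[a_jk_0(ya_j,ya'_j)]$. By the mean value theorem, on $[0,L\beta]$ the first three derivatives of $J_j-J^0$ are bounded by
$$Cp\,\mathbb E\big[(\varrho+|U|+|U'|)(1+|U'|)\big]\le Cc_0\gamma p .$$
Both functions are odd, so their second derivatives vanish at zero. Let $\Gamma^0=J^0/y$. The identity $\Gamma(y)=\int_0^1J'(ry)\,dr$ yields
$$|\Gamma_j-\Gamma^0|\le Cc_0\gamma p,\qquad |\Gamma_j'-(\Gamma^0)'|\le Cc_0\gamma py.\tag{7}$$

Put $\psi(s)=\mathbb E\phi(s+\zeta)$ and $\bar\psi(s)=\psi(s)/s=\int_0^1\psi'(rs)\,dr$. Then $k_0(s,s')=\psi'(s)\psi(s')$, so
$$\Gamma^0(y)=\mathbb E\big[a_ja'_j\,\psi'(ya_j)\,\bar\psi(ya'_j)\big].$$
The functions $\psi'$ and $\bar\psi$ are even and lie in $[\psi'(0),1]$, where $\psi'(0)=\Pr(|\zeta|>\beta)\ge c$. Moreover,
$$\psi''(s)=\sqrt{2/\pi}\;e^{-(\beta^2+s^2)/2}\sinh(\beta s).$$
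Hence $\psi''(s)$ and $\bar\psi'(s)$ lie in $[cs,Cs]$ for $0\le s\le L\beta$. Together with (7), this proves the first claim with $b_*=\psi'(0)^2$.

The $y$-derivative of the integrand in $\Gamma^0$ is nonnegative when $a_ja'_j\ge0$. It is at least $cy$ on $\mathcal S_j$ and always at least $-Cy$. For $j\le d$, it follows that $(\Gamma^0)'\ge(c\theta p-Cd^{-7/4})y$. For small $c_0$, (7) proves the second claim. ∎

**Lemma E.3 (The largest coordinate grows fastest).** *Suppose $w_1$ is the largest coordinate of $w$, and $w_k\le d^{-2}$ for $k>d$. Consider either of these cases:*

1. *$w_1\ge L\beta$. Put $h=\beta/w_1$.*
2. *(N2) holds, $\beta=\beta_0$ and $d^{-1/2}\le w_1<L\beta$. Put $h=\gamma/(1+d\nu^2)$.*

*Then $g_1-g_k\ge cph\,(1-w_k/w_1)$ for all $k\ne1$.*

*Proof.* For $1<k\le d$, we first compare $g_1$ with $\Gamma_k(w_1)$. Let $H(s)=\mathbb E[a_1\chi(u)\phi(u')]$. Here $u,u'$ are the preactivations with the coefficient of the $k$-th code replaced by $s\in[w_k,w_1]$, and with the noise unchanged. Then $H(w_k)=w_1g_1$. Swapping the identically distributed coordinates $1$ and $k$ gives $H(w_1)=w_1\Gamma_k(w_1)$.

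Differentiate as in Lemma E.1. Independence of the two coordinates gives
$$|H'(s)|\le p^2+\frac2\nu p^2(2+\sqrt v)\le\frac{7p^2}\nu .$$
Thus
$$|g_1-\Gamma_k(w_1)|\le\frac{7p^2}{\nu}\Big(1-\frac{w_k}{w_1}\Big).\tag{8}$$

*Case 1.* Let $j\le d$. For $L\beta/2\le y\le w_1$, Lemma E.1(b) gives
$$\Gamma_j(w_1)-\Gamma_j(y)\ge\tfrac12\theta^2p\beta\Big(\frac1y-\frac1{w_1}\Big).$$
For $0\le y<L\beta/2$, the two parts of that lemma give $\Gamma_j(L\beta/2)-\Gamma_j(y)\ge-C\delta p$, and therefore
$$\Gamma_j(w_1)-\Gamma_j(y)\ge\frac{\theta^2p}{2L}-C\delta p\ge\frac{\theta^2p}{3L}.\tag{9}$$
In both ranges the difference is at least $\frac13\theta^2ph(1-y/w_1)$.

For $k\le d$, take $j=k$ and $y=w_k$. The error in (8) is absorbed, since $p/\nu\le\delta\beta\le\delta h$. For $k>d$, take $j=1$ and $y=0$ in (9). Lemma E.1(a) bounds $|\Gamma_1(0)|$ and $|g_k|$ by $C\delta p$. So $g_1-g_k\ge\theta^2p/(4L)\ge\theta^2ph/4$.

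*Case 2.* For $k\le d$, Lemma E.2 gives
$$\Gamma_k(w_1)-g_k\ge\frac{cp(w_1^2-w_k^2)}{\nu^2}\ge\frac{cp}{d\nu^2}\Big(1-\frac{w_k}{w_1}\Big).$$
The error in (8) is smaller by a factor $O(pd\nu)=o(1)$.

For $k>d$, the same lemma gives
$$g_1-g_k\ge\Gamma_1(0)-g_k\ge b_*p\gamma-Cp(c_0\gamma+d^{-3}).$$
This is at least $cp\gamma$, because $c_0$ is small and (N2) implies $\gamma\ge d^{-1/2}$. ∎

## F Initial Stage Learning

Fix a neuron, and permute the first $d$ coordinates so that its label is $1$. Define
$$r=\max_{k\ne1}\frac{|w_k|}{|w_1|},\qquad Q=\frac{\|w\|}{|w_1|},\qquad Q_{\rm out}=\frac{\|(w_k)_{k>d}\|}{|w_1|}.$$

**Lemma F.1.** *At time $T_1$, we have $r\le1-d^{-6}$, $Q\le2\sqrt{d/\log d}$ and $Q_{\rm out}\le d_1^{-15}$.*

*Proof.* For $\beta=0$, $G_0(w)_j=(p\kappa_j+\varrho\nu^2)w_j$. Without its error term, (3) multiplies the first $d$ coordinates by a common number $\pi_*\in[1/2,2]$. It multiplies each other coordinate by a positive number at most $\pi_*(1-\eta p\gamma/4)$.

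Consider $u_t=w^{(t)}/\pi_*^t$. Its error at step $t$ is at most $4\eta\gamma d_1^{-20}\|u_t\|$. Since $\gamma\eta T_1\le d^3$, induction gives $\|u_t\|\le2\|u_0\|$. With $Z$ from Lemma D.1,
$$\|u_{T_1}-\sigma_0(Z,0)\|\le\big(8d_1^{-17}+e^{-\eta p\gamma T_1/4}\big)\|u_0\|\le\sigma_0d_1^{-16}.$$
The three claims now follow from Lemma D.1. ∎

## G SECOND STAGE TRAINING

**Lemma G.1.** *At time $T_2$, $\|(w_k)_{k\ne1}\|\le d_1^{-10}|w_1|$.*

*Proof.* We first describe steps at which Lemma E.3 applies to $w/\|w\|$ and $Q\le\sqrt d$. We then check inductively that all steps of Stage 2 are of this kind.

*One step.* By (4), the error-free update multiplies coordinate $k$ by
$$\pi_k=1+\eta\big(q(g_*+g_k)-\lambda\big)\in[1/2,2].$$
Lemma E.3 gives $\pi_k/\pi_1\le1-\mu(1-|w_k/w_1|)$, where $\mu=c\eta ph\in[\gamma\eta d^{-3},1/2]$.

The error in (3) changes $w/w_1$ by at most $C\eta Q^2\gamma d_1^{-20}\le\iota:=\gamma\eta d_1^{-18}$ in norm. The map $s\mapsto s(1-\mu(1-s))$ is increasing on $[0,1]$. Hence
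$$r^+\le r(1-\mu(1-r))+\iota,\qquad Q^+\le Q+\iota,\qquad Q_{\rm out}^+\le Q_{\rm out}+\iota .$$
Also $\iota\le\mu d_1^{-15}$ and $\iota T_2\le d_1^{-15}$.

It follows that $Q\le\sqrt d$ and $Q_{\rm out}\le2d_1^{-15}$ persist. The normalized leading coordinate $1/Q$ never falls below half of any earlier value in this stage. Furthermore,
$$1-r^+\ge(1+\mu/4)(1-r)\quad\text{if }\tfrac12\le r\le1-d^{-6},$$
$$r^+-2d_1^{-15}\le(1-\mu/2)(r-2d_1^{-15})\quad\text{if }r\le\tfrac12 .$$
So coordinate $1$ stays largest. Once the sum of the values of $\mu$ exceeds $C\log d$, we have $r\le3d_1^{-15}$ for the rest of the stage. Call the neuron *pure* from then on. A pure neuron satisfies the lemma.

*The epochs.* We claim that Lemma E.3 applies throughout each epoch, and that $1/Q\ge4L\beta$ at its end.

In the first epoch under (N2), one of its two cases always applies. In the first epoch under (N1), Lemma F.1 and $c_0\le\delta/(4L)$ give $1/Q\ge2L\beta$ at the start. In later epochs, the claim for the previous epoch gives the same starting bound. In these situations $1/Q\ge L\beta$ throughout the epoch, so case 1 applies.

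If $1/Q\ge8L\beta$ at some step of the epoch, then $1/Q\ge4L\beta$ at its end. Otherwise $h\ge\gamma/(8L(1+d\nu^2))$ at every step. The sum of $\mu$ over the epoch is then at least $cC_1\log d$. The neuron becomes pure, and $1/Q\ge1/2\ge4L\beta$. This proves the claim.

In the last epoch $h\ge\beta\ge1/(16L)$, so the neuron is pure by its end. ∎

## H CONVERGENCE

From now on $\beta=\Lambda^{-12}$. Write $w_i=A_i(e_{j(i)}+y_i)$ with $y_i\perp e_{j(i)}$, and put
$$F_j=\sum_{i:\,j(i)=j}A_i^2,\qquad \Delta=\max_i\|y_i\| .$$
We compare the network with the ideal logits $\bar S_s=\sum_{j\le d}F_ja_ja^s_j$, where $a^0=a'$. Let $\bar\ell$ be their softmax, and define
$$L_0(F)=-\mathbb E\log\bar\ell_0,\qquad \Psi(F)=L_0(F)+\lambda\sum_jF_j,\qquad D_j=-\partial_j\Psi .$$
Then $D_j+\lambda=\mathbb E[a_j\bar Y_j]$, where $\bar Y_j=\sum_{s\ge1}\bar\ell_s(a'_j-a^s_j)$.

**Lemma H.1.** *For $F\in[0,\Lambda^4]^d$, the following hold.*

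*(a) $\Psi$ is convex, $\nabla^2\Psi\preceq p\Lambda I$, and $|D_j|\le3p$.*

*(b) $L_0(F)\ge e^{-3pd}/2$. If $F_j\le1$, then $D_j\ge3\lambda$.*

*(c) If $\Psi(F)\le\Lambda/8$ and $F_j\ge\Lambda^4/2$, then $D_j\le-\lambda/2$.*

*(d) The vector $F^\circ=\frac12(\log d)\mathbf 1$ satisfies $\Psi(F^\circ)\le Ce^{-\kappa_0pd/6}\log d$.*

*Proof.* (a) The Hessian form at $u$ is the expected $\bar\ell$-variance of $\sum_ju_ja_ja_j^s$. It is nonnegative and at most
$$\mathbb E\Big(\sum_j|u_ja_j|\Big)^2\le(p+p^2d)\|u\|^2\le p\Lambda\|u\|^2 .$$
The bound on $D_j$ follows from $|\bar Y_j|\le2$.

(b) Consider the event that the centers of the anchor and the first negative both have zero code in the first $d$ coordinates. Its probability is at least $(1-p)^{2d}\ge e^{-3pd}$. Given this event, and on those coordinates, $a'$ and $a^1$ are independent, identically distributed and independent of $a$. Thus $\bar\ell_0$ and $\bar\ell_1$ have the same conditional mean, which is at most $1/2$. For every $F$,
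$$L_0(F)\ge\mathbb E[1-\bar\ell_0]\ge e^{-3pd}/2.\tag{10}$$

Let $\ell^{\setminus j}$ be the ideal softmax with $F_j$ set to zero. It is independent of all $j$-th coordinates, and
$$e^{-2}\le\bar\ell_s/\ell_s^{\setminus j}\le e^2\qquad\text{whenever }F_j|a_j|\le1.\tag{11}$$
If $F_j\le1$, then (10) and (11) give
$$D_j+\lambda\ge\mathbb E[1-\ell_0^{\setminus j}]\big(e^{-2}\kappa_0p-e^2d^{-7/4}-e^2p^2\big)\ge\frac{\kappa_0pe^{-3pd}}{16}\ge4\lambda .$$

(c) Let $F'$ be $F$ with its $j$-th entry set to zero, and write the loss at $F'$ as $\log(1+H)$. The loss at $F$ is convex in $(a_j^s)_{s\ge1}$. These variables are centered and independent of all other arguments of the loss. Jensen's inequality gives
$$L_0(F)\ge\mathbb E\log\big(1+e^{-F_ja_ja'_j}H\big)\ge\mathbb E\big[\min\{1,e^{-F_ja_ja'_j}\}\big]\,L_0(F').$$
Since $\min\{1,e^{-u}\}\ge1-\sqrt{|u|}$ and $\mathbb E\sqrt{|a_ja_j'|}\le p$, we obtain $L_0(F)\ge(1-p\sqrt{F_j})L_0(F')$. By convexity,
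$$F_j(D_j+\lambda)\le L_0(F')-L_0(F)\le2p\sqrt{F_j}\,L_0(F).$$
Therefore $D_j+\lambda\le p\Lambda/(4\sqrt{F_j})\le\lambda/2$.

(d) Here norms and inner products use only the first $d$ coordinates. For $s\ge1$, symmetry and the power series of $\cosh$ give
$$\mathbb E\big[d^{\langle a,a^s\rangle/2}\mid a\big]\le\exp(p\sqrt d\,\|a\|^2).$$
By Jensen's inequality over the negatives,
$$L_0(F^\circ)\le p^2d^{3/2}+\mathbb E\log\big(1+Nd^{-\langle a,a'\rangle/2}\big).$$
Let $n$ count the events $\mathcal S_j$ that occur, and let $n_-$ count the $j\le d$ with $a_ja'_j<0$. Then $\langle a,a'\rangle\ge\theta^2n-n_-$ and $\mathbb En_-\le d^{-3/4}$. With $n_0=2(C_0+1)/\theta^2$, the last expectation is at most
$$d^{-3/4}\log d+d^{-1}+\Pr(n<n_0)\log(N+1).$$
By (2) and independence, $\Pr(n<n_0)\le e^{n_0}\mathbb Ee^{-n}\le Ce^{-\theta pd/2}$. The other terms in the bound on $L_0(F^\circ)$ are each at most $1/\Lambda\le e^{-3pd}$. Finally, $\lambda\sum_jF_j^\circ\le e^{-2pd}$. ∎

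We now express the true gradient in these variables. For a neuron $i$ with label $j$, put $\beta_i=\beta\sqrt{1+\|y_i\|^2}$ and
$$\varphi_i(x)=\phi_{\beta_i}(x_j+\langle y_i,x\rangle),\qquad \chi_i=\chi_{\beta_i}(x_j+\langle y_i,x\rangle).$$
Then $h_i=A_i\varphi_i$. The expectation in (1) equals $A_iV_i$, where
$$V_i=\mathbb E[\chi_iY_ix],\qquad Y_i=\varphi_i(x')-\sum_{s=0}^N\ell_s\varphi_i(x^s).$$

**Lemma H.2.** *Suppose $\Delta\le1/d$ and $\max_jF_j\le\Lambda^4$. Then $|-\mathbb E\log\ell_0-L_0(F)|\le\Lambda^{-6}$. For each neuron $i$ with label $j$,*
$$|V_{ij}-(D_j+\lambda)|\le\lambda\Lambda^{-5},\qquad \|V_i-V_{ij}e_j\|\le\lambda\Lambda^{-5}\Delta .$$

*Proof.* Let $\mathcal G$ be the event that every input $\tilde x=\tilde a+\tilde\xi$ in the tuple satisfies
$$\sum_{k\le d}|\tilde a_k|\le\Lambda,\qquad \max_{k\le d}|\tilde\xi_k|\le\beta/4,\qquad \max_i|\langle y_i,\tilde x\rangle|\le\Lambda\Delta .$$
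Chernoff, Gaussian and subgaussian tail bounds give
$$\Pr(\mathcal G^c)\le\mathrm{poly}(d)\big[(epd/\Lambda)^\Lambda+e^{-\beta^2/(32\nu^2)}+e^{-\Lambda^2/4}\big],$$
which is negligible.

We have $\Lambda\Delta\le\beta/4$ and $\beta_i\in[\beta,2\beta]$. On $\mathcal G$, neuron $i$ therefore fires only if $|\tilde a_j|\ge\beta/2$, and
$$|\varphi_i(\tilde x)|\le|\tilde a_j|,\qquad |\varphi_i(\tilde x)-\tilde a_j|\le\min\{3\beta,|\tilde a_j|\}.\tag{12}$$
Similarly $|\chi_ix_j-a_j|\le\min\{3\beta,|a_j|\}$.

*The loss.* On $\mathcal G$,
$$|S_s-\bar S_s|\le3\beta\sum_{k\le d}F_k(|a_k|+|a_k^s|)\le6\Lambda^{-7}.$$
The complement contributes negligibly, which proves the first claim.

*The on-atom gradient.* On $\mathcal G$ we also have $|Y_i-\bar Y_j|\le C\Lambda^{-7}$. Hence
$$|\chi_ix_jY_i-a_j\bar Y_j|\le C\Lambda^{-7}|a_j|+\min\{3\beta,|a_j|\}\Big(|a'_j|+\sum_{s\ge1}\bar\ell_s|a^s_j|\Big).$$
The term containing $a'_j$ has mean at most $3\beta p$. For the sum, the event $|a_j|>\Lambda^{-4}$ contributes at most $3\beta\Lambda^4p$ by Markov's inequality. Its complement contributes at most $e^2p^2$ by (11). The total is at most $Cp\Lambda^{-7}\le\lambda\Lambda^{-5}$.

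*The off-atom gradient.* Fix a unit vector $u\perp e_j$. Let $\chi_i^\circ,Y_i^\circ$ be obtained by setting all vectors $y_{i'}$ to zero while keeping all $A_{i'}$ and $\beta_{i'}$. Negating every coordinate except $j$ preserves the resulting logits, since the activation is odd. It thus preserves $\chi_i^\circ Y_i^\circ$ and negates $\langle u,x\rangle$. By sign symmetry, $\mathbb E[\langle u,x\rangle\chi_i^\circ Y_i^\circ]=0$. Therefore
$$\langle u,V_i\rangle=\mathbb E\big[\langle u,x\rangle\chi_i^\circ(Y_i-Y_i^\circ)\big]+\mathbb E\big[\langle u,x\rangle(\chi_i-\chi_i^\circ)Y_i\big].\tag{13}$$

Consider the first term. On $\mathcal G$, (12) holds for both networks, and their normalized outputs differ by at most $\Lambda\Delta$. Their logits differ by at most $2\Lambda^6\Delta$, so $|Y_i-Y_i^\circ|\le C\Lambda^6\Delta$. Also $\chi_i^\circ\le\mathbf 1\{|a_j|\ge\beta/2\}$, and $a_j$ is independent of $\langle u,x\rangle$. The contribution of $\mathcal G$ is thus at most
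$$C\Lambda^6\Delta\sqrt v\,p/\beta\le Cp\Lambda^{-7}\Delta .$$
The Lipschitz bounds give $|Y_i-Y_i^\circ|\le Cd^2X^3\Delta$ everywhere. So $\mathcal G^c$ contributes a negligible multiple of $\Delta$.

For the second term, bound $|Y_i|$ by $2\max_s|\varphi_i(x^s)|$. Condition on all codes and all aggregated noise coordinates except the anchor's $\xi_j$. This fixes that bound, $\langle u,x\rangle$ and $\langle y_i,x\rangle$. The variable $x_j$ is conditionally Gaussian with mean $a_j+\varrho\xi'_j$ and density at most $1/\nu$. The indicators differ only if $x_j$ is within $|\langle y_i,x\rangle|$ of $\pm\beta_i$.

Except with negligible probability, the conditioned variables satisfy
$$\max_s|\varphi_i(x^s)|\le1,\qquad |\xi'_j|\le\beta/4,\qquad |\langle y_i,x\rangle|\le\beta/4 .$$
The exceptional event contributes at most the integral of $C\Delta X^3/\nu$ over it, a negligible multiple of $\Delta$. If these bounds hold and $|a_j|\le\beta/4$, the relevant intervals are at distance at least $\beta/4$ from the mean. The density there is negligible, so this case also contributes a negligible multiple of $\Delta$. What remains is at most
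$$\frac8\nu\,\mathbb E\big|\langle u,x\rangle\langle y_i,x\rangle\big|\;\Pr(|a_j|>\beta/4)\le\frac{32p\bar\nu\Delta}\beta .$$
Thus (13) is at most $Cp\Lambda^{-7}\Delta\le\lambda\Lambda^{-5}\Delta$ in absolute value. ∎

### H.1 Proof of Theorem 3.1

We prove by induction that for all $t\ge T_2$,
$$\Delta\le1/d,\qquad \max_jF_j\le\Lambda^4,\qquad \Psi(F)\le\log(N+1)+2\le\Lambda/8.\tag{14}$$
At $T_2$, Lemmas D.2 and G.1 give $\Delta\le d_1^{-10}$ and $\sum_jF_j\le1/2$. They also give $F_j\ge\sigma_0^4/2$ for each label $j$. Since $\Psi(0)=\log(N+1)$ and $|D_j|\le3p$, (14) holds initially.

Assume (14) at the current step. By Lemmas C.1 and H.2, a neuron with label $j$ satisfies $A_i^+=\pi_iA_i$, where
$$|\pi_i-1-\eta D_j|\le2\eta\lambda\Lambda^{-5},\tag{15}$$
$$\pi_i\|y_i^+\|\le(1-\eta\lambda)\|y_i\|+\eta(\lambda\Lambda^{-5}\Delta+2\varepsilon_0).\tag{16}$$
Since $\eta p^2\le\lambda\Lambda^{-5}$, squaring the multipliers gives
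$$F_j^+=F_j\big(1+2\eta(D_j+\epsilon_j)\big),\qquad|\epsilon_j|\le\lambda\Lambda^{-4}.\tag{17}$$

**Weights on the atoms.** The multiplier in (17) lies in $[1/2,2]$. By Lemma H.1(c), it is below one when $F_j\ge\Lambda^4/2$. So $F_j^+\le\Lambda^4$. By Lemma H.1(b), it is at least $1+4\eta\lambda$ when $F_j\le1$. In particular, $F_j\ge1/2$ implies $F_j^+\ge1/2$.

**Contraction of the remainders.** Define
$$\omega_j=\sqrt{\max\{2F_j,1\}}\in[1,2\Lambda^2],\qquad P=\max_i\omega_{j(i)}\|y_i\|\ge\Delta .$$
If $F_j\le1$, then $F_j^+\ge F_j$. Otherwise both values are at least $1/2$. In either case, for every neuron $i$ with label $j$,
$$\frac{\omega_j^+}{\omega_j}\le\sqrt{\frac{F_j^+}{F_j}}\le\max_{i':\,j(i')=j}\pi_{i'}\le\pi_i(1+\eta\lambda/8),$$
where the last step uses (15). Combining this with (16) gives
$$P^+\le(1+\eta\lambda/8)\big[(1-\eta\lambda+2\eta\lambda\Lambda^{-3})P+4\eta\Lambda^2\varepsilon_0\big]\le(1-\eta\lambda/2)P+5\eta\Lambda^2\varepsilon_0 .$$
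At $T_2$ we have $P=\Delta\le d_1^{-10}$. Also $10\Lambda^2\varepsilon_0/\lambda\le\varepsilon d_1^{-10}$. Iterating gives the bound in part (a), and preserves $\Delta\le1/d$.

**Descent.** Apply Lemma H.1(a) to (17). Since $2\eta p\Lambda F_j\le1$,
$$\Psi(F^+)-\Psi(F)\le\eta\sum_jF_j\big[-2D_j(D_j+\epsilon_j)+(D_j+\epsilon_j)^2\big]=\eta\sum_jF_j(\epsilon_j^2-D_j^2).$$
By (14), $\sum_jF_j\le\Lambda^2/p$. Hence $\sum_jF_j\epsilon_j^2\le p\Lambda^{-8}$, and one step increases $\Psi$ by at most $1/\Lambda$.

Let $F'\ge0$ satisfy $|F_j-F'_j|\le\Lambda F_j$ for all $j$. Convexity and Cauchy–Schwarz give
$$\Psi(F)-\Psi(F')\le\Lambda\sum_jF_j|D_j|\le\frac{\Lambda^2}{\sqrt p}\Big(\sum_jF_jD_j^2\Big)^{1/2}.$$
Consequently,
$$\Psi(F)\ge\Psi(F')+1/\Lambda\quad\Longrightarrow\quad\Psi(F^+)\le\Psi(F)-\eta p\Lambda^{-7}.\tag{18}$$
Taking $F'=0$ preserves the last part of (14). The induction is complete, and part (a) follows.

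**Part (b).** While $0<F_j\le1$, its logarithm grows by at least $2\eta\lambda$ per step. Every label therefore reaches $F_j\ge1/2$ within
$$\Big\lceil\frac{4\log(1/\sigma_0)}{2\eta\lambda}\Big\rceil\le21\Lambda(1+d\nu^2)T_2$$
steps after $T_2$, and stays in $[1/2,\Lambda^4]$.

**Part (c).** Suppose all labels occur. Once every $F_j\ge1/2$, we may take $F'=F^\circ$ in (18). Within at most $\Lambda^8/(\eta p)\le\Lambda^8T_2$ further steps, $\Psi$ falls below $\Psi(F^\circ)+1/\Lambda$. It then stays below $\Psi(F^\circ)+2/\Lambda$. All of this happens by $T_3$.

Since $\frac12\sum_i\|w_i\|^2\le\sum_jF_j$, Lemma H.2 gives
$$L_0(F)-\Lambda^{-6}\le\mathrm{Obj}\le\Psi(F)+\Lambda^{-6}.$$
Parts (b) and (d) of Lemma H.1 finish the proof. ∎

## I Downstream Decoding

### I.1 Proof of Theorem 3.2

Cauchy–Schwarz gives $(\kappa_0p)^2\le p\,\mathbb Ea_j^2$, so $\mathbb Ea_j^2\ge\kappa_0^2p$.

(a) We work with $\tau=1$. Let $U_j$ have entry $A_i/F_j$ when $j(i)=j$, and zero otherwise. Then $\|U_j\|^2=1/F_j\le2$. The readout $\langle U_j,f(x)\rangle$ is a convex combination of the outputs $\varphi_i(x)$ with label $j$. By (12), its squared error on $\mathcal G$ is at most $3\beta|a_j|$. The complement contributes negligibly. The mean squared error is thus at most $4\Lambda^{-12}p\le\Lambda^{-11}\mathbb Ea_j^2$. Rescaling gives the claim for general $\tau$.

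(b) By independence across coordinates, only the $j$-th observed coordinate carries information about $a_j$. It has the form $s+\zeta$, with $s=a_j$ in the first case and $s=z_j$ in the second. In both cases $|s|\le1$, $\Pr(s=0)\ge1/2$, and $\zeta\sim\mathcal N(0,\varsigma^2)$ is independent of $(a_j,s)$, with $\varsigma^2\ge2/\log d$.

Let $R_s(\zeta)=\exp(s\zeta/\varsigma^2-s^2/(2\varsigma^2))$, and let $(\tilde a,\tilde s)$ be an independent copy of $(a_j,s)$. Since $\mathbb E_sR_s(\zeta)\ge1/2$, Bayes' formula gives
$$\mathbb E\big(\mathbb E[a_j\mid s+\zeta]\big)^2=\mathbb E_\zeta\frac{\big(\mathbb E_{a_j,s}[a_jR_s(\zeta)]\big)^2}{\mathbb E_sR_s(\zeta)}\le2\,\mathbb E\big[a_j\tilde a\,e^{s\tilde s/\varsigma^2}\big]\le2p^2\sqrt d .$$
The conditional mean minimizes squared error. Every estimator therefore has error at least
$$\mathbb Ea_j^2-2p^2\sqrt d\ge(1-2\kappa_0^{-2}p\sqrt d)\,\mathbb Ea_j^2 .\qquad∎$$
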